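# Dimension- and noise-independent MCMC on random subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-informed MCMC methods for Bayesian inverse problems rely on a subspace learned from derivatives of the forward model. For nonlinear models, this subspace may have to grow as the noise decreases. We show that a random subspace, chosen without reference to the likelihood, need not. Our sampler redraws the state exactly from the posterior restricted to the ellipsoid spanned by the current state and $k-1$ draws from the Gaussian prior. Suppose that the $N_y$ observations satisfy a uniform nondegeneracy condition and that the marginal density of the data stays bounded below. Then $k=N_y+3$ gives a spectral gap that is uniform in both the discretization and the noise level, without convexity or unimodality. No likelihood-independent subspace Gibbs sampler has this property with $k\le N_y+1$. For every $k\ge N_y+3$ the gap is at least $\exp(-CK^2/(K+k))$, where $K$ is a measure of information that stays bounded as the noise vanishes. Over all likelihoods with a given $K\ge3$, no such sampler improves this exponent by more than a constant factor. For Lipschitz models with Gaussian noise of size $\sigma$, a variant without exact resampling also has a uniform gap. It uses $O(\log^2(1/\sigma))$ forward solves per step on average, and no derivatives, with constants that depend on $N_y$.

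**Keywords:** Markov chain Monte Carlo, spectral gap, likelihood-informed subspace, small-noise limit, conditioned diffusion

## 1. Introduction

Posterior sampling in an inverse problem becomes difficult in two limits. The dimension of the unknown grows when the mesh is refined, and the posterior concentrates near a level set of the forward map when the noise is reduced. A satisfactory sampler should withstand both limits at once.

The first limit is well understood. Preconditioned Crank–Nicolson (pCN) proposals are defined on function space [3], and under various conditions they have dimension-independent spectral gaps [1, 9, 13]. These bounds are not uniform in the noise. The dimension-independent likelihood-informed (DILI) samplers of Cui, Law and Marzouk [4] address the second limit. They use tailored moves on a likelihood-informed subspace (LIS) and pCN on its complement, and later work bounds the error of related reductions [5, 24]. A curved level set, however, has no fixed normal space. In the elliptic example of [4], with 25 observations, the LIS dimension rises from 66 to 193 when the noise is divided by five.

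Other work targets small noise directly. Rudolf and Sprungk prove a dimension-independent gap for a Hessian-based version of pCN [20]. In finite dimensions they also obtain noise-independent bounds on acceptance rates and jump distances [21]. Manifold methods perform well on conditioned diffusions in both limits [7]. For general Lipschitz log-likelihoods, the optimal dimension-free cost is exponential in the squared Lipschitz constant [23]. We know of no earlier spectral gap bound that is uniform in both limits for a general class of nonlinear forward maps.

This paper proves such a bound by giving up the LIS. The subspace is instead spanned by the current state and fresh prior draws. We determine, to within one, how many directions are needed, and we find how the best possible gap depends on that number. We also show that, in high dimensions and for a likelihood of unknown orientation, no other likelihood-independent choice of subspaces does better.

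The construction has several precedents. Normalized combinations of Gaussian fields are used for calibration in the gradual deformation method [10]. The case of two fields underlies elliptical slice sampling [18, 22]. Ghazi, Kamath and Raghavendra [6] use the same map to reduce the dimension of polynomials. Mangoubi and Edelman [17] use random search subspaces to sample conditioned distributions. The closest analysis is that of Klartag and Regev [14], who combine the Radon transform with hypercontractivity to show that a typical random subspace samples a small set fairly; see also [8]. We borrow that combination. A spectral gap requires more, because the subspace passes through a state that may be arbitrarily atypical. Moreover, our subspace keeps its dimension while the posterior becomes singular with respect to the prior.

Section 2 fixes the setting, and Section 3 presents the samplers and the main results. Section 4 treats the conditioned diffusion of [4]. Section 5 gives an example in which four random directions succeed while an LIS of any fixed dimension, with pCN on its complement, fails. Section 6 concludes. The longer proofs are in the appendices.

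## 2. Theoretical background

### 2.1. Bayesian inference framework

Let $X$ be a separable Banach space with a centered Gaussian prior $\mu_0$. The symbols $\xi,\xi_i$ denote independent prior draws. The data are
$$y=F(u)+e\in\mathbb R^{N_y},$$
where $F$ is Borel and the independent noise $e$ has a bounded density $\varphi$. Write $p(y)=\int\varphi(y-F)\,d\mu_0$ for the marginal density of the data. When $p(y)>0$, the posterior is
$$\mu=f\mu_0,\qquad f(u)=\varphi(y-F(u))/p(y).$$

**Assumption 2.1.** There is $A<\infty$ such that, for all $x\in X$ and $0<s\le1$, the vector $F(x+s\xi)$ has a Lebesgue density bounded by $As^{-N_y}$.

The assumption does not involve the noise. For smooth models it follows from a lower bound on the $N_y$ leading eigenvalues of the prior-preconditioned Gauss–Newton Hessian at unit noise. The eigenvectors may vary with $u$.

**Proposition 2.2.** *Let $X$ be a Hilbert space and $\Gamma$ the prior covariance. Suppose that $DF$ is bounded by $L$ and is $L'$-Lipschitz, and that $DF(u)\,\Gamma\,DF(u)^*\succeq\lambda I$ for all $u$, with $\lambda>0$. Then Assumption 2.1 holds, with $A$ depending only on $N_y,L,L',\lambda$ and an upper bound for $\operatorname{tr}\Gamma$.*

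*Proof.* See Appendix E. ∎

Our main theorem uses only the following property of the posterior.

**Definition 2.3.** Let $m\ge0$ be an integer and $K\ge\max(1,m)$. The class $\mathcal P(K,m)$ consists of the bounded Borel probability densities $f$, with respect to $\mu_0$, such that
$$\mathbb E f(x+s\xi)\le e^Ks^{-m}\qquad\text{for all }x\in X,\ 0<s\le1.$$

Every density bounded by $e^K$ lies in $\mathcal P(K,0)$. Under Assumption 2.1 we have $\mathbb E\varphi(y-F(x+s\xi))\le As^{-N_y}$, so
$$f\in\mathcal P(K,N_y),\qquad K=\max\{N_y,\ \log(A/p(y))\}. \tag{1}$$
The noise enters (1) only through $p(y)$. For data generated by the model,
$$\mathbb P(p(y)<\eta)\le\mathbb P(|y|>R)+\eta\operatorname{vol}\{|z|\le R\}.$$
Thus $K$ is bounded in probability over any family of meshes and noise laws for which $A$ is bounded and the data are tight.

### 2.2. Spectral gaps

The spectral gap of a $\mu$-reversible kernel $P$ is
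$$\operatorname{gap}(P)=\inf\{\langle h,(I-P)h\rangle_\mu:\ \mu(h)=0,\ \|h\|_\mu=1\},$$
where the norm and inner product are those of $L^2(\mu)$. Our samplers are positive semidefinite, so all their lag-$n$ autocorrelations are at most $(1-\operatorname{gap}(P))^n$.

We use the Cheeger inequality of [15]: if $\int_SP(u,S^c)\,\mu(du)\ge\phi\,\mu(S)$ whenever $\mu(S)\le\frac12$, then $\operatorname{gap}(P)\ge\phi^2/8$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.3. Subspace Gibbs samplers

Let $\gamma_N$ be the standard Gaussian measure on $\mathbb R^N$.

**Definition 2.4.** An *oblivious scheme of dimension $k$* is a decomposition $\gamma_N=\int\gamma_\omega\,Q(d\omega)$ into probability measures, indexed by a standard Borel space. Each $\gamma_\omega$ is concentrated on the range of an $N\times k$ matrix $V_\omega$, which has orthonormal columns and is measurable in $\omega$. For a density $f$, the associated Gibbs sampler alternates between the two conditionals of $f(u)\,\gamma_\omega(du)\,Q(d\omega)$.

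The law of $\omega$ given $u$ does not depend on $f$, which explains the name. The chain in $u$ satisfies
$$\langle h,Ph\rangle_\mu=\int\frac{\gamma_\omega(hf)^2}{\gamma_\omega(f)}\,Q(d\omega),\qquad\text{with }0/0=0. \tag{2}$$

**Remark 2.5.** The form $\langle h,(I-P)h\rangle_\mu$ is the expected conditional variance of $h$ given $\omega$. Replacing the exact draw by any kernel reversible for the conditional law therefore at most doubles the gap. Upper bounds for oblivious schemes thus apply, up to a factor of two, to methods such as pCN, where $\omega$ is the unordered pair of state and proposal.

## 3. Likelihood-oblivious MCMC

### 3.1. The ellipsoid sampler

For a frame $G=(g_1,\dots,g_k)\in X^k$ and $a\in S^{k-1}$, write $Ga=\sum_ia_ig_i$. Let $da$ be the uniform probability measure on the sphere.

**Algorithm 1** (the kernel $P_k$). Given the state $u$:

1. Form $G=(u,\xi_2,\dots,\xi_k)$.
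2. Draw $a\in S^{k-1}$ from the law proportional to $f(Ga)\,da$, and move to $Ga$.

Appendix A shows that $P_k$ is well defined, $\mu$-reversible and positive semidefinite. On $\mathbb R^N$ it is the Gibbs sampler of the scheme in which $\omega=G$ is a frame of prior draws and $\gamma_\omega$ is the law of $Ga$.

**Theorem 3.1.** *If $f\in\mathcal P(K,m)$ and $k\ge m+3$, then*
$$\operatorname{gap}(P_k)\ \ge\ \exp\Big(-\frac{CK^2}{K+k}\Big).$$

*Proof.* See Appendix B. ∎

The condition on $k$ comes from a competition between two masses. Suppose the chain starts in a set of posterior probability $e^{-\ell}$. The proof bounds the mean mass of that set on the ellipsoid by a quantity of order $\ell^{-(k-m-1)/2}$. The rest of the posterior contributes mass at least of order $1/\ell$, through a thin band around the equator $a_1=0$. When $k\ge m+3$, the band is heavy enough to let the chain escape.

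**Corollary 3.2.** *Let $p(y)>0$.*

(a) *Under Assumption 2.1, with $K$ as in (1), we have $\operatorname{gap}(P_{N_y+3})\ge e^{-CK}$ for every bounded noise density.*

(b) *For any Borel $F$ and noise $\mathcal N(0,\sigma^2I)$, we have $\operatorname{gap}(P_3)\ge e^{-CK}$ with $K=\max\{1,\ N_y\log(1/\sigma)-\log p(y)\}$.*

*In both cases $\operatorname{gap}(P_k)\ge\frac12$ for all $k\ge CK^2$.*

*Proof.* Apply Theorem 3.1 with (1) in case (a), and with $f\le e^K$ and $m=0$ in case (b). ∎

### 3.2. Optimality

Let $\mathcal U_{d,N}$ be the set of $d\times N$ matrices with orthonormal rows. For a density $f$ with respect to $\gamma_d$, the densities $f\circ U$ with $U\in\mathcal U_{d,N}$ describe one inference problem in all its orientations. The gap of $P_k$ is the same for all of them. We write $\operatorname{gap}(P;f)$ to display the target.

**Theorem 3.3.** *Let $k\ge2$, and let $f$ be a bounded continuous density with respect to $\gamma_d$. For each large $N$, let $\mathcal S_N$ be the Gibbs sampler of any oblivious scheme of dimension $k$ on $\mathbb R^N$. Then, for every $n\ge d$ and $U_0\in\mathcal U_{d,n}$,*
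$$\limsup_{N\to\infty}\ \inf_{U\in\mathcal U_{d,N}}\operatorname{gap}(\mathcal S_N;f\circ U)\ \le\ \operatorname{gap}(P_k;f\circ U_0).$$

No constant is lost in this comparison. Now define the best dimension-independent guarantee,
$$g_k(K,m)=\inf_{N\ge k}\ \sup_{\mathcal S_N}\ \inf_{f\in\mathcal P(K,m)}\operatorname{gap}(\mathcal S_N;f).$$

**Corollary 3.4.** *Let $K\ge\max(3,m)$. If $m\ge1$ and $k\le m+1$, then $g_k(K,m)=0$, and linear problems with $m$ observations already force this. If $k\ge m+3$, then*
$$\exp\Big(-\frac{CK^2}{K+k}\Big)\ \le\ g_k(K,m)\ \le\ \exp\Big(-\frac{K^2}{36(K+k)}\Big).$$

*Proof of Theorem 3.3 and Corollary 3.4.* See Appendix C. ∎

### 3.3. A sampler that uses only forward solves

Theorem 3.1 counts exact draws on a sphere and does not bound their cost. We now give a variant whose cost can be bounded. It uses several ellipsoids of dimension exactly $N_y$, on which the points that fit the data can be located by subdivision.

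Put $m=N_y$. Suppose that $F$ is $L$-Lipschitz with $L$ known, and let
$$\mathcal L(u)=\exp\big(-|F(u)-y|^2/(2\sigma^2)\big),\qquad 0<\sigma\le1.$$
Project the dyadic subdivisions of the faces of $[-1,1]^{m+1}$ radially onto $S^m$. A cell $D$ of level $j$ has $2^m$ children, diameter at most $\delta_j=2^{1-j}\sqrt m$, and measure at least $c(m)\,\delta_j^m$. Fix a point $a_D$ in each cell.

For $G\in X^{m+1}$, put $\Lambda=L\sum_i\|g_i\|$ and visit the cells starting from level $0$. At a cell $D$ of level $j$, compute
$$d_D=|F(Ga_D)-y|,\qquad\varepsilon_D=\Lambda\delta_j.$$
Split $D$ if $\varepsilon_D>\sigma$ and $d_D\le3\varepsilon_D$. Otherwise set
$$E_G(a)=\exp\big(-(d_D-\varepsilon_D)_+^2/(2\sigma^2)\big),\qquad a\in D.$$
The Lipschitz bound gives $E_G(a)\ge\mathcal L(Ga)$. Envelopes built by subdivision are familiar in exact sampling; see [16].

**Algorithm 2** (the kernel $\widehat P$). Let $n=\lceil\log(e/\sigma)\rceil$. Given the state $u$:

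1. Form $G_0=(u,\xi_2,\dots,\xi_{m+1})O$, where $O$ is a Haar orthogonal matrix.
2. Form frames $G_1,\dots,G_n$, each consisting of $m+1$ fresh prior draws.
3. Draw $(i,a)\in\{0,\dots,n\}\times S^m$ with density proportional to $E_{G_i}(a)$.
4. Move to $G_ia$ with probability $\mathcal L(G_ia)/E_{G_i}(a)$. Otherwise stay at $u$.

**Theorem 3.5.** *Let $F$ be $L$-Lipschitz and satisfy Assumption 2.1, and let the noise be $\mathcal N(0,\sigma^2I)$ with $0<\sigma\le1$. Then $\widehat P$ is $\mu$-reversible. There are $c_*,C_*>0$, depending only on $N_y$, $A$, $L$ and an upper bound for $\mathbb E\|\xi\|^{N_y+1}$, such that the following hold for every $u\in X$.*

1. *$\widehat P(u,\cdot)\ge c_*p(y)\,\mu$. Hence $\operatorname{gap}(\widehat P)\ge c_*p(y)$ and $\|\widehat P^j(u,\cdot)-\mu\|_{\rm TV}\le(1-c_*p(y))^j$.*
2. *A step from $u$ evaluates $F$ at most $C_*(1+\|u\|)^{N_y+1}\log^2(e/\sigma)$ times in expectation. The posterior average of this cost is at most $C_*\log^2(e/\sigma)/p(y)$.*

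*Proof.* See Appendix D. ∎

## 4. Example 1: Conditioned diffusion

Let $\mu_0$ be Wiener measure on $C[0,N_y\Delta]$, and let
$$dz_t=b(z_t)\,dt+du_t,\qquad z_0=0,\qquad F(u)=(z_\Delta,z_{2\Delta},\dots,z_{N_y\Delta}).$$
Assume $b\in C^1$ and $|b'|\le B$. This covers the double-well example of [4]. We also allow the Euler scheme with any step $\tau\le1/(2B)$ that divides $\Delta$, with the prior replaced by its piecewise linear interpolant. The noise is $\mathcal N(0,\sigma^2I)$ with $0<\sigma\le1$.

**Proposition 4.1.** *For every $y$, the gaps of $P_{N_y+3}$ and $\widehat P$ are bounded below uniformly in $\tau$ and $\sigma$. At stationarity, a step of $\widehat P$ takes $O(\log^2(e/\sigma))$ forward solves on average, uniformly in $\tau$.*

*Proof.* Constants here do not depend on $\tau$ or $\sigma$. Gronwall's inequality bounds $|F(0)|$ and the Lipschitz constant of $F$. Put
$$\psi_i(t)=\Delta^{-1/2}\int_0^t1_{((i-1)\Delta,\,i\Delta]}(s)\,ds.$$
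Then $\xi=\xi_\perp+\sum_iw_i\psi_i$, where $w\sim\gamma_{N_y}$ is independent of the bridge part $\xi_\perp$.

For every $x$, the map $w\mapsto F(x+\sum_iw_i\psi_i)$ is $C^1$ and triangular. By the linearized equation, its diagonal derivatives lie in $[\sqrt\Delta\,e^{-2B\Delta},\sqrt\Delta\,e^{B\Delta}]$. For the Euler scheme, the lower bound uses $(1-\tau B)^{\Delta/\tau}\ge e^{-2B\Delta}$. The map is therefore a bijection whose Jacobian is bounded above and below. Conditioning on $\xi_\perp$ gives Assumption 2.1 with $A=(e^{2B\Delta}/\sqrt{2\pi\Delta})^{N_y}$.

Solving for $w_1,w_2,\dots$ in turn shows that the preimage of $v$ has norm $O(1+|v|+\|x\|)$. Restricting to the event $\|\xi_\perp\|\le1$, we find that the density of $F(\xi)$ is bounded below on bounded sets. So $p(y)$ is bounded below. Now apply Corollary 3.2 and Theorem 3.5. ∎

## 5. Example 2: One curved observation

Take $\mu_0=\gamma_N$, $F(u)=|u|$ and $y=\sqrt N$, with noise uniform on $[-\sigma,\sigma]$ and $0<\sigma\le1$.

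Consider any $\mu$-reversible kernel $P$ associated with an $r$-dimensional subspace $V$ as follows. In each step, the component $u_\perp\in V^\perp$ either stays fixed or moves to $\alpha u_\perp+\beta\xi_\perp$, where $\alpha$ and $\beta\ge0$ are constants with $\alpha^2+\beta^2=1$. The move within $V$ and the acceptance rule are arbitrary, and $V$ and $\alpha$ may depend on the likelihood. The LI-Prior and LI-Langevin samplers of [4], centered at the prior mean and with adaptation stopped, are of this form.

**Proposition 5.1.** *For all large $N$ and all $\sigma\le1$, we have $\operatorname{gap}(P_4)\ge c$. In contrast, for fixed $r$ and $\sigma$, any kernels of the above form satisfy $\limsup_{N\to\infty}\operatorname{gap}(P)\le C\sigma^{2/3}$.*

*Proof.* A sublevel set of a quadratic polynomial has Gaussian surface area at most $2/\sqrt{2\pi}$ [12]. Hence $|x+s\xi|$ has density at most $1/s$ in every dimension, and we may take $A=1$. The density of $|\xi|$ is at least $c$ on $[\sqrt N-1,\sqrt N+1]$, so $p(y)\ge c$. Corollary 3.2 gives the first claim.

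Let $(u,u')$ be a stationary step of $P$. By rotation invariance,
$$\mathbb E(|u|-|u_\perp|)\le\mathbb E\big[|u-u_\perp|^2/|u|\big]\le r(\sqrt N+1)/N.$$
The same bound holds for $u'$, so $|u'_\perp|$ is within $2\sigma$ of $\sqrt N$ with probability $1-o(1)$. The norm of the proposal has density at most $1/\beta$. Thus $u_\perp$ moves with probability at most $4\sigma/\beta+o(1)$.

Take $h(u)=\cos\langle u,v\rangle$ for a unit vector $v\perp V$. Its posterior variance has a positive limit that does not depend on $\sigma$. Since cosine is even and Lipschitz, and $1-|\alpha|\le\beta$,
$$\mathbb E(h(u')-h(u))^2\le C\min(\beta^2,\sigma/\beta)+o(1)\le C\sigma^{2/3}+o(1).\qquad∎$$

## 6. Conclusions

For uniformly nondegenerate observations, mixing that is independent of both the mesh and the noise does not require learning the informed directions. The current state and $N_y+2$ prior draws span a sufficient subspace. Further draws improve the gap at the best worst-case rate available to an oblivious scheme, up to a constant in the exponent.

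The results have three limitations. First, the case $k=N_y+2$ is left open. Second, we have not verified Assumption 2.1 for the log-normal elliptic problem of [4]. There Corollary 3.2(b) applies, and it gives a gap of $\frac12$ with $k$ of order $N_y^2\log^2(1/\sigma)$ when $p(y)$ is bounded below. Third, Algorithm 2 has costs at least exponential in $N_y$, so we do not claim that it is practical for large data sets. A natural next step is to use derivative-based moves inside the ellipsoid, where derivatives are needed in only $k$ directions.

## Appendix A. Gaussian preliminaries

Norms and inner products without the subscript $\mu$ refer to $\mu_0$. For $|\rho|\le1$, define
$$T_\rho\phi(x)=\mathbb E\phi\big(\rho x+\sqrt{1-\rho^2}\,\xi\big).$$
Each $\phi\in L^2(\mu_0)$ has an orthogonal chaos expansion $\phi=\sum_{n\ge0}\phi_n$, with $\phi_0=\mu_0(\phi)$ and $T_\rho\phi=\sum_n\rho^n\phi_n$. Nelson's hypercontractive inequality [11, 19] states that
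$$\langle\phi,T_\rho\phi\rangle=\|T_{\sqrt\rho}\,\phi\|_2^2\le\|\phi\|_{1+\rho}^2,\qquad0\le\rho\le1. \tag{A.1}$$

Let $G\sim\mu_0^{\otimes k}$ and $R\phi(G)=\int\phi(Ga)\,da$. Let $t$ be the first coordinate of a uniform point of $S^{k-1}$. Its density is $c_k(1-t^2)^{(k-3)/2}$, where $c\sqrt k\le c_k\le\sqrt k$. For unit vectors $a$ and $a'$, the points $Ga$ and $Ga'$ are prior draws with correlation $a\cdot a'$. Hence
$$\mathbb E(R\phi)^2=\mathbb E_t\langle\phi,T_t\phi\rangle=\mathbb E_t\sum_{n\text{ even}}t^n\|\phi_n\|_2^2. \tag{A.2}$$

For every orthogonal matrix $O$, the frame $GO$ has the same law as $G$. So if $\Psi$ is nonnegative or integrable and $\Psi(u,GO)=\Psi(u,G)$ for all $O$, then
$$\mathbb E\Psi(g_1,G)=\mathbb E\int\Psi(Ga,G)\,da. \tag{A.3}$$

Put $Z=Rf$. By (A.3), $\mathbb E[f(g_1)1_{Z=0}]=\mathbb E[Z1_{Z=0}]=0$. Thus Algorithm 1 is almost surely defined for $\mu$-almost every $u$. The same identity gives
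$$\langle h_1,P_kh_2\rangle_\mu=\mathbb E\big[R(h_1f)\,R(h_2f)/Z\big], \tag{A.4}$$
so $P_k$ is reversible and positive semidefinite.

## Appendix B. Proof of Theorem 3.1

Throughout, $f\in\mathcal P(K,m)$, $\mu=f\mu_0$ and $\kappa=K^2/(K+k)$. Since $f$ is bounded, $hf\in L^2(\mu_0)$ whenever $h\in L^2(\mu)$.

**Lemma B.1.** *If $h\in L^2(\mu)$ vanishes outside $S$ and $0\le\rho<1$, then*
$$\langle hf,T_\rho(hf)\rangle\le\mu(S)^{(1-\rho)/4}\,e^{6K\rho}(1-\rho^2)^{-m/2}\,\|h\|_\mu^2.$$

*Proof.* Put
$$q^2=\frac{1+\rho}2,\qquad\rho'=\frac\rho{q^2},\qquad\alpha=\frac{1-\rho'}{1+\rho'}=\frac{1-\rho}{1+3\rho},\qquad\phi=T_q(hf).$$
Cauchy–Schwarz gives $\phi^2\le T_q(h^2f)\,T_q(f1_S)$. By (A.1) and Hölder's inequality, with $2/(1+\rho')=1+\alpha$,
$$\langle hf,T_\rho(hf)\rangle=\langle\phi,T_{\rho'}\phi\rangle\le\|\phi\|_{1+\rho'}^2\le\|h\|_\mu^2\,\|T_q(f1_S)\|_{1/\alpha}.$$
The function $T_q(f1_S)$ has integral $\mu(S)$ and is bounded by $M=e^K(2/(1-\rho))^{m/2}$. The last norm is therefore at most $\mu(S)^\alpha M^{1-\alpha}$. We have $\alpha\ge(1-\rho)/4$ and $1-\alpha\le\min(1,4\rho)$. Since $m\le K$,
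$$M^{1-\alpha}\le(e^K2^{m/2})^{4\rho}(1+\rho)^{m/2}(1-\rho^2)^{-m/2}\le e^{6K\rho}(1-\rho^2)^{-m/2}.\qquad∎$$

Taking $S=X$ and $\rho=1/(2K)$ gives
$$\sum_n(2K)^{-n}\|(hf)_n\|_2^2\le25\,\|h\|_\mu^2. \tag{B.1}$$

**Lemma B.2.** *Let $h\in L^2(\mu)$.*

(i) *If $k\ge m+2$, then $\operatorname{Var}R(hf)\le C\kappa e^{C\kappa}\|h\|_\mu^2$.*

(ii) *If $k\ge m+3$ and $h$ vanishes outside a set of $\mu$-measure at most $e^{-\ell}$, where $\ell\ge0$, then*
$$\mathbb E[R(hf)^2]\le Ce^{C\kappa}(1+\ell)^{-1}\|h\|_\mu^2.$$
*If $k\ge16K$, the factor $(1+\ell)^{-1}$ may be replaced by $(1+\ell)^{-2}$.*

*Proof.* Normalize $\|h\|_\mu=1$. We have
$$\sum_{n\ge2}|t|^n\|(hf)_n\|_2^2\le100K^2t^2\,e^{6K|t|}(1-t^2)^{-m/2}.$$
This follows from (B.1) when $2K|t|\le1$, and from Lemma B.1 otherwise. Put
$$J(t)=\sqrt k\,e^{6K|t|}(1-t^2)^{(k-m-3)/2}.$$
By (A.2), the quantities in (i) and (ii) are at most, respectively,
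$$100K^2\int_{-1}^1t^2J(t)\,dt\qquad\text{and}\qquad\int_{-1}^1e^{-\ell(1-|t|)/4}J(t)\,dt.$$

Suppose $k<16K$. Then $\kappa\ge K/17$, so $K^2\sqrt k\,e^{6K}\le Ce^{C\kappa}$. The exponent of $1-t^2$ in $J$ is at least $-\frac12$ in (i) and at least $0$ in (ii). Both bounds follow by integration.

Suppose $k\ge16K$. Then $(k-m-3)/2\ge k/4+2$ and $K^2/k\le2\kappa$. Since $6K|t|\le72K^2/k+kt^2/8$,
$$J(t)\le e^{C\kappa}\sqrt k\,e^{-kt^2/8}(1-t^2)^2.$$
This gives (i). For (ii), use $(1-t^2)^2e^{-\ell(1-|t|)/4}\le C(1+\ell)^{-2}$. ∎

The next lemma bounds from below the mass on an ellipsoid through a prescribed point.

**Lemma B.3.** *Let $k\ge m+3$ and $g\in\mathcal P(K,m)$, and put*
$$w(x)=\mathbb P_t\big(|t|\le\tfrac12,\ T_tg(x)\ge\tfrac12\big).$$

(i) *For every $x$, we have $Rg(x,\xi_2,\dots,\xi_k)\ge w(x)/4$ with probability at least $e^{-C\kappa}$.*

(ii) *There is an absolute constant $c_1>0$ such that, for $0<\tau\le1/(200K)$,*
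$$\mu\{w<c_1\min(1,\tau\sqrt k)\}\le2e^{-1/(200\tau)}.$$

*Proof.* (i) Assume $w(x)>0$, and call $t$ good if it lies in the event defining $w(x)$. For good $t$, the function
$$g_t=g\big(tx+\sqrt{1-t^2}\ \cdot\,\big)\big/T_tg(x)$$
is a probability density. It lies in $\mathcal P(2K,m)$, because $2(4/3)^{m/2}\le e^K$.

Write $a=(t,\sqrt{1-t^2}\,a')$, where $a'$ is uniform on $S^{k-2}$ and independent of $t$. Let $R'$ denote the average over $a'$. Then
$$Rg(x,\xi_2,\dots,\xi_k)\ge\tfrac12w(x)\,W,\qquad W=\mathbb E_t\big[R'g_t(\xi_2,\dots,\xi_k)\mid t\text{ good}\big].$$
We have $\mathbb EW=1$. Jensen's inequality and Lemma B.2(i), applied with $k-1$ vectors and $h=1$, give $\operatorname{Var}W\le C\kappa e^{C\kappa}$. By Cantelli's inequality,
$$\mathbb P(W\ge\tfrac12)\ge(1+4\operatorname{Var}W)^{-1}\ge e^{-C\kappa}.$$

(ii) As in [14], we test against the exceptional set. Fix $|t|\le\tau$, and suppose that $B=\{T_tg<\frac12\}$ has $\mu(B)=e^{-\ell}>0$. Both $g$ and $f_B=f1_B/\mu(B)$ lie in $\mathcal P(K',m)$, where $K'=K+\ell$. If $2K'|t|\le1$, then (B.1) and Cauchy–Schwarz give
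$$\tfrac12<|\langle f_B,T_tg\rangle-1|\le\sum_{n\ge1}|t|^n\|(f_B)_n\|_2\|g_n\|_2\le50K'|t|.$$
So $K'|t|>1/100$, and this is also true if $2K'|t|>1$. It follows that $\ell\ge1/(200\tau)$.

Now average over $t$ conditioned on $|t|\le\tau$, and apply Markov's inequality. Outside a set of $\mu$-measure at most $2e^{-1/(200\tau)}$, the conditional probability that $t$ is good is at least $\frac12$. There, $w\ge\frac12\mathbb P(|t|\le\tau)\ge c_1\min(1,\tau\sqrt k)$. ∎

We prove the theorem in two steps.

**Step 1: $\operatorname{gap}(P_k)\ge ce^{-C\kappa}$.** Let $\mu(S)=e^{-\ell}\le\frac12$. Draw $u\sim\mu(\cdot\mid S)$ and form $G=(u,\xi_2,\dots,\xi_k)$. Put $Z_S=R(f1_S)$ and $Z_{S^c}=R(f1_{S^c})$. Given $G$, the chain leaves $S$ with probability $Z_{S^c}/(Z_S+Z_{S^c})$.

By (A.3), the mean of $Z_S$ under this law equals its second moment under $\mu_0^{\otimes k}$, divided by $\mu(S)$. Lemma B.2(ii), with $h=1_S$, bounds this mean by
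$$z_+=Ce^{C\kappa}/(1+\ell).$$

Both $f$ and $g=f1_{S^c}/\mu(S^c)$ lie in $\mathcal P(2K,m)$. Apply Lemma B.3 to them with $\tau=1/(200(2K+\ell))$. The exceptional set has measure at most $2e^{-2K-\ell}\le\mu(S)/2$. Moreover $K/\sqrt k\le\max(\sqrt{2\kappa},2\kappa)\le2e^\kappa$, so $\tau\sqrt k\ge ce^{-\kappa}/(1+\ell)$. Since $Z_{S^c}\ge\frac12Rg$, with probability at least $\pi=\frac12e^{-C\kappa}$ we have
$$Z_{S^c}\ge z_-=ce^{-\kappa}/(1+\ell).$$

By Markov's inequality, $Z_S\le2z_+/\pi$ except with probability at most $\pi/2$. The chain therefore leaves $S$ with probability at least
$$\frac\pi2\cdot\frac{z_-}{z_-+2z_+/\pi}\ge ce^{-C\kappa}.$$
The factors $1+\ell$ cancel, so this bound is uniform in $S$. Cheeger's inequality completes the step.

**Step 2: $\operatorname{gap}(P_k)\ge1-C\kappa$ when $\kappa\le10^{-5}$.** In this range $\sqrt k\ge200K$. Apply Lemma B.3 with $g=f$ and $\tau=2^{-j}/\sqrt k$, for each $j\ge0$. It shows that $w>0$ $\mu$-almost everywhere. It also shows that the sets
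$$B_j=\{c_12^{-j-1}\le w<c_12^{-j}\}$$
satisfy $\mu(B_j)\le e^{-\ell_j}$, for some $\ell_j\ge0$ with $1+\ell_j\ge2^j\sqrt k/200$.

Let $\mu(h)=0$ and $\|h\|_\mu=1$, and let $G\sim\mu_0^{\otimes k}$. We claim that, almost surely on $\{Z>0\}$,
$$\frac{|R(hf)|}{\sqrt Z}\le C|R(hf)|+I+C\sum_{j\ge0}2^{j/2}R(|h|f1_{B_j}), \tag{B.2}$$
where
$$I^2=\int(h^2f)(Ga)\,1\{Z<w(Ga)/4\}\,da.$$
If $Z\ge c_1/4$, the first term suffices. Otherwise, split the sphere into two parts. By Cauchy–Schwarz, the part where $Z<w(Ga)/4$ contributes at most $I$. On the other part, $w(Ga)\le4Z<c_1$. Up to a set carrying no mass, $Ga$ then lies in some $B_j$, and $Z\ge c_12^{-j-3}$. This proves (B.2).

We now bound the $L^2$ norm of each term on the right of (B.2). Since $\mathbb ER(hf)=0$, Lemma B.2(i) bounds the first by $C\sqrt\kappa$. By (A.3) and Lemma B.3(i),
$$\mathbb EI^2=\int h(x)^2\,\mathbb P\big(Z<w(x)/4\mid g_1=x\big)\,\mu(dx)\le C\kappa.$$
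By Lemma B.2(ii), the sum has norm at most
$$C\sum_{j\ge0}\frac{2^{j/2}}{2^j\sqrt k}\le\frac C{\sqrt k}\le C\sqrt\kappa.$$
So (A.4) gives $\langle h,P_kh\rangle_\mu\le C\kappa$.

Step 2 yields $\operatorname{gap}(P_k)\ge e^{-C\kappa}$ when $\kappa$ is below a small absolute constant. Above that constant, the prefactor in Step 1 can be absorbed into the exponent. ∎

## Appendix C. Proof of Theorem 3.3 and Corollary 3.4

**The comparison.** Replacing $f$ by $f\circ U_0$, we may assume that $n=d$ and $U_0=I$. Let $h$ be bounded and continuous, with $\mu(h)=0$ and $\|h\|_\mu=1$. For a probability measure $\nu$ on $\mathbb R^k$ and a $d\times k$ matrix $M$, put
$$\Phi(M,\nu)=\frac{\big(\int(hf)(Mb)\,\nu(db)\big)^2}{\int f(Mb)\,\nu(db)}.$$
The function $(v,z)\mapsto v^2/z$ is bounded, continuous and convex on the set $\{|v|\le\|h\|_\infty z,\ 0\le z\le\|f\|_\infty\}$. In particular, $\Phi$ is convex in $\nu$.

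Let $\nu_\omega$ be the law of $V_\omega^\top u$ under $\gamma_\omega$. By (2), the quadratic form of $\mathcal S_N$ for the target $f\circ U$, evaluated at $h\circ U$, is
$$\int\Phi(UV_\omega,\nu_\omega)\,Q(d\omega).$$
Choose $U$ uniformly from $\mathcal U_{d,N}$. The law of $M=UV_\omega$ does not depend on $\omega$, and it is invariant under $M\mapsto MO$ for $O\in O(k)$. Apply Jensen's inequality in $\omega$ and in a Haar matrix $O$. The mean of the quadratic form is then at least $\mathbb E\Phi(M,\bar\nu_N)$, where $\bar\nu_N$ is the rotational average of $\int\nu_\omega\,Q(d\omega)$.

Since $\int\gamma_\omega\,Q(d\omega)=\gamma_N$, the measure $\bar\nu_N$ is the law of $ra$, with $r^2\sim\chi^2_N$ and $a$ independent and uniform on $S^{k-1}$. It is thus the same for every scheme.

As $N\to\infty$, we have $r/\sqrt N\to1$ in probability, and $\sqrt NM$ converges in law to a standard Gaussian $d\times k$ matrix. Skorokhod's representation and bounded convergence give
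$$\mathbb E\Phi(M,\bar\nu_N)\to\mathbb E\big[R(hf)^2/Rf\big]=\langle h,P_kh\rangle_\mu.$$
Each $h\circ U$ is centered and normalized under its posterior. So the limit superior in the theorem is at most $1-\langle h,P_kh\rangle_\mu$. Bounded continuous functions are dense in $L^2(\mu)$, and Theorem 3.3 follows.

Composition with $U$ preserves $\mathcal P(K,m)$. For Corollary 3.4 it therefore remains to find continuous densities for which $P_k$ is slow. The lower bound in the corollary is Theorem 3.1.

**Too few directions.** A scheme of dimension at most $m+1$ is also a scheme of dimension $m+1$, so take $k=m+1$. On $\mathbb R^m\times\mathbb R$, for $0<\epsilon<1$, let
$$f(v,z)=\epsilon^{-m}\exp\big(-(\epsilon^{-2}-1)|v|^2/2\big).$$
This is the posterior density when $v$ is observed to be zero with Gaussian noise. It lies in $\mathcal P(K,m)$, because
$$\mathbb Ef(x+s\xi)\le\big(\epsilon^2+s^2(1-\epsilon^2)\big)^{-m/2}\le s^{-m}.$$

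In a stationary step with $a=(a_1,a')$, we have $v'=a_1v+Ha'$, where $H$ is a standard Gaussian $m\times m$ matrix. Both $v$ and $v'$ have law $\mathcal N(0,\epsilon^2I)$. Hence $a'=H^{-1}(v'-a_1v)\to0$ in probability as $\epsilon\to0$, and so $|z'|-|z|\to0$ in probability. The test function $\cos z$ has a fixed positive variance, while its Dirichlet form tends to zero. Thus $\operatorname{gap}(P_{m+1})\to0$.

**The exponent.** For $K\ge3$, the standard Gaussian tail bound gives
$$\gamma_1(z^2>K)\ge\sqrt{2K/\pi}\,(1+K)^{-1}e^{-K/2}>e^{-K}.$$
So there is a continuous density $\psi\le e^K$, with respect to $\gamma_1$, that vanishes on $\{z^2\le K\}$. On $\mathbb R^2$, put
$$f=\tfrac12\big(\psi(u_1)+\psi(u_2)\big),\qquad h=\frac{\psi(u_1)-\psi(u_2)}{\psi(u_1)+\psi(u_2)}.$$
Then $f\in\mathcal P(K,m)$, $\mu(h)=0$ and $|h|\le1$.

Let $Z_i=\int\psi((Ga)_i)\,da$. These two variables are independent and identically distributed, with mean one. By (A.4),
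$$\langle h,P_kh\rangle_\mu=\mathbb E\frac{(Z_1-Z_2)^2}{2(Z_1+Z_2)}=1-\mathbb E\frac{2Z_1Z_2}{Z_1+Z_2}\ge1-\big(\mathbb E\sqrt{Z_1}\big)^2.$$
Hence $\operatorname{gap}(P_k)\le(\mathbb E\sqrt{Z_1})^2$.

Let $Y\sim\chi_k^2$ be the squared norm of the first row of $G$, and let $0<\theta\le\frac18$. By (A.3) and the support of $\psi$,
$$\mathbb E[Z_1e^{-\theta Y}]\le e^{-\theta K}(1+2\theta)^{-(k-1)/2}.$$
Also $\mathbb Ee^{\theta Y}=(1-2\theta)^{-k/2}$. Cauchy–Schwarz now gives
$$\big(\mathbb E\sqrt{Z_1}\big)^2\le e^{-\theta K}(1+2\theta)^{1/2}(1-4\theta^2)^{-k/2}\le e^{-\theta(K-1)+4k\theta^2}.$$
With $\theta=(K-1)/(8(K+k))$, the exponent is at most $-(K-1)^2/(16(K+k))\le-K^2/(36(K+k))$. ∎

## Appendix D. Proof of Theorem 3.5

In this appendix, constants may depend on the quantities listed in the theorem.

**Reversibility.** Take $n+1$ independent prior frames, a uniform index $i$ and a uniform $a\in S^m$. Weight their joint law by $f(G_ia)$. Then $u=G_ia$ has law $\mu$. Given $u$, the frames are distributed as in Steps 1 and 2, up to their order, which does not affect the output.

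Given the frames, Steps 3 and 4 redraw $(i,a)$ from its conditional law with a probability that depends only on the frames. Otherwise they leave it unchanged. The pair of successive states is therefore exchangeable.

**Minorization.** Write $r(a)=|F(Ga)-y|$. On an unsplit cell, either $d_D>3\varepsilon_D$ or $\varepsilon_D\le\sigma$. In the first case $d_D-\varepsilon_D\ge r(a)/2$, and in the second $d_D-\varepsilon_D\ge r(a)-2\sigma$. Hence
$$\int E_G(a)\,da\le M(G):=\int\exp\Big(-\tfrac12\big(r(a)/(2\sigma)-2\big)_+^2\Big)\,da.$$
The function $M$ is invariant under $G\mapsto GO$.

Put $s(a)=\sqrt{1-a_1^2}$. The set $\{s\le\rho\}$ has measure at most $C\rho^m$ in $S^m$. Integrating this tail bound gives, for $\delta>0$,
$$\int\min\{1,(\delta/s(a))^m\}\,da\le C\delta^m\big(1+\log_+(1/\delta)\big). \tag{D.1}$$
For a prior frame, Assumption 2.1 gives $\mathbb EM(G)\le C\sigma^m$. Given $g_1=x$, the point $Ga$ has the law of $a_1x+s(a)\xi$. So Assumption 2.1 and (D.1) give
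$$\mathbb E[M(G)\mid g_1=x]\le Cn\sigma^m\qquad\text{for every }x.$$

Count only the moves into $G_1,\dots,G_n$, and apply (A.3) to $G_1$. Jensen's inequality, used as in [2], then yields
$$\begin{aligned}\widehat P(u,S)&\ge n\int_S\mathcal L(x)\,\mathbb E\Big[\frac1{\sum_{i=0}^nM(G_i)}\ \Big|\ G_1e_1=x\Big]\mu_0(dx)\\&\ge\frac n{Cn\sigma^m}\int_S\mathcal L\,d\mu_0.\end{aligned}$$
The last integral equals $(2\pi\sigma^2)^{m/2}p(y)\,\mu(S)$. This proves the minorization. The gap and total variation bounds follow by writing $\widehat P$ as a mixture of $\mu$ and another $\mu$-reversible kernel.

**Cost.** A frame costs $2(m+1)$ evaluations, plus $2^m$ for each split. Step 4 costs one more. If a cell of level $j$ is split, then $\Lambda\delta_j>\sigma$, and $r(a)\le4\Lambda\delta_j$ throughout that cell. The number of such cells is therefore at most
$$C\delta_j^{-m}\int1\{r(a)\le4\Lambda\delta_j,\ \Lambda\delta_j>\sigma\}\,da. \tag{D.2}$$

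For $G_0$ we have $\Lambda\le C(\|u\|+\sum_i\|\xi_i\|)$. After inserting this bound into (D.2), we may take $O=I$. To handle the dependence between $\Lambda$ and $r(a)$, write $\xi_i=(\xi_i'+\xi_i'')/\sqrt2$ with independent prior draws. The bound on $\Lambda$ is then at most $\max(\Lambda',\Lambda'')$, where
$$\Lambda'=C\Big(1+\|u\|+\sum_i\|\xi_i'\|\Big)\ge1$$
and $\Lambda''$ is defined in the same way from the $\xi_i''$. By symmetry, we may replace $\Lambda$ by $\Lambda'$ in the expectation of (D.2), at the cost of a factor of two.

Given the $\xi_i'$, the point $Ga$ is a fixed vector plus $s(a)\xi/\sqrt2$. Assumption 2.1 gives
$$\mathbb P\big(r(a)\le4\Lambda'\delta_j\mid\xi'\big)\le C\Lambda'^m\min\{1,(\delta_j/s(a))^m\}.$$
By (D.1), the expected number of splits at level $j$ is at most
$$C(1+j)\,\mathbb E\big[\Lambda'^m1\{\Lambda'\delta_j>\sigma\}\big].$$
The indicator vanishes unless $1+j\le Cn\sqrt{\Lambda'}$. Summing over $j$ gives
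$$Cn^2\,\mathbb E\Lambda'^{m+1}\le Cn^2(1+\|u\|)^{m+1}.$$

For a fresh frame, the same argument applies without $u$ and with $s(a)$ replaced by $1$. The factor $1+j$ disappears, so each of the $n$ fresh frames costs at most $Cn$ on average. This proves the bound for a step from $u$.

Finally, write $\xi=(\xi'+\xi'')/\sqrt2$ once more. By symmetry and Assumption 2.1,
$$\int(1+\|u\|)^{m+1}\mu(du)\le C\,\mathbb E\big[(1+\|\xi'\|)^{m+1}f(\xi)\big]\le C/p(y).\qquad∎$$

## Appendix E. Proof of Proposition 2.2

Put $m=N_y$. Constants here depend only on the quantities listed in the proposition. Let $(\lambda_i,e_i)$, $i\le r$, be the eigenpairs of $\Gamma$ with $\lambda_i>\lambda/(2L^2)$. Then $r\le2L^2\operatorname{tr}\Gamma/\lambda$. Define $\Psi w=\sum_{i\le r}\sqrt{\lambda_i}\,w_ie_i$. The discarded modes contribute at most $\frac\lambda2I$, so
$$DF\,\Psi\Psi^*DF^*\succeq\tfrac\lambda2I.$$

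Condition on the discarded modes of $\xi$ and absorb them into $x$. It suffices to show that
$$\Theta(w)=s^{-1}F(x+s\Psi w),\qquad w\sim\gamma_r,$$
has a density bounded by a constant. The derivative $D\Theta$ is bounded and Lipschitz, uniformly in $x$ and $s\le1$, and $D\Theta\,D\Theta^\top\succeq\frac\lambda2I$.

By the Cauchy–Binet formula, at each point $w_0$ some $m\times m$ submatrix $H(w_0)$ of $D\Theta(w_0)$ has $|\det H(w_0)|\ge c$. It follows that $\|H(w_0)^{-1}\|\le C$. Tile $\mathbb R^r$ by cubes of a sufficiently small constant side. On the cube with center $w_0$, the same submatrix satisfies
$$\|H(w_0)^{-1}H(w)-I\|\le\tfrac12.$$
On that cube, $\Theta$ is therefore injective in the corresponding $m$ variables, with Jacobian at least $c$ in absolute value.

By a change of variables and Fubini's theorem, the part of $\Theta^{-1}(B)$ in any one cube has volume at most $C\operatorname{vol}(B)$, for every Borel set $B$. The maxima of the Gaussian density over the cubes have a bounded sum. Hence $\gamma_r(\Theta\in B)\le C\operatorname{vol}(B)$, as required. ∎
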